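# The cost of precision in reoptimizing maximum traveling salesman's tours

Claude

*Autonomous unpublished manuscript*

**Abstract.** A maximum weight tour is known, and a node is then inserted or deleted. How many edges must be changed to come within a factor $1-\varepsilon$ of the new optimum? For arbitrary nonnegative weights, we show that the worst-case answer is $2^{\Theta(1/\varepsilon)}$, a bound independent of the number $n$ of nodes. Such a repair can be found in time $O(n^2)+2^{2^{O(1/\varepsilon)}}$. Reoptimization of MaxTSP therefore admits an efficient approximation scheme, where only constant ratios were known. The double exponential in the running time is necessary unless $\mathbf{NP}\subseteq\mathbf{SUBEXP}$. In the metric case the worst-case number of changes is $\Theta(1/\varepsilon)$, and two new edges already give ratio $1-2/n$.

## 1 Introduction

In the maximum traveling salesman problem (MaxTSP), one looks for a heaviest hamiltonian cycle in a complete graph with nonnegative edge weights. The problem is approximable within ratio 4/5 [11]. Unless $\mathbf P=\mathbf{NP}$ it has no polynomial time approximation scheme (PTAS), even with weights 1 and 2 [16].

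In *reoptimization*, an instance comes with an optimum solution of a slightly different instance (see the survey [5]). For minimum tours, this model was studied in [3] under node insertion and deletion, and in [10] under changes of a weight. Ausiello, Escoffier, Monnot and Paschos [6] introduced the maximization problems MaxTSP+ and MaxTSP-, in which one node is inserted or deleted. For MaxTSP+ they obtained ratio $1-O(1/\sqrt n)$ in the metric case, by the Best Insertion rule, and asymptotic ratio 4/5 in the general case. For MaxTSP- they showed that shortcutting has tight ratio 1/2, and suggested that the old tour may be of little use. Their ratios for general weights have since been reached without any old tour [11]. To our knowledge, no approximation scheme was known for either problem with general weights.

The two insertion algorithms of [6] treat the old tour very differently. The metric one creates two edges, while the general one may discard most of the tour. The authors also remark that, for minimum tours, an almost optimum solution can require $n-o(n)$ changes. This leads to our question: *how much of a maximum tour has to be rebuilt to reach a prescribed precision, and how hard is it to find the repair?*

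We answer both parts, up to constants in the exponents.

- After $k$ nodes are inserted, deleted or reweighted, $k\,2^{O(1/\varepsilon)}$ new edges suffice for ratio $1-\varepsilon$. They can be found in time $O(n^2)+2^{k\,2^{O(1/\varepsilon)}}$, which is linear in the input size for fixed $k$ and $\varepsilon$.
- For small $\varepsilon$, some instances require $k\,2^{\Omega(1/\varepsilon)}$ new edges, under insertions alone or under deletions alone.
- For a single node, ratio $1-c/\log n$ is **NP**-hard to achieve for some $c>0$. If $\mathbf{NP}\not\subseteq\mathbf{SUBEXP}$, then the doubly exponential dependence on $1/\varepsilon$ is unavoidable, and the best ratio achievable in polynomial time is $1-\Theta(1/\log\log n)$.
- For a single node in the metric case, the worst-case number of new edges is $\Theta(1/\varepsilon)$. Best Insertion has error at most $2/n$, which improves the bound $O(1/\sqrt n)$ of [6], and an equally simple rule handles deletion.

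Approximation schemes are known for other reoptimization problems. They are easy to obtain for many unweighted problems whose optimum moves by a constant (see [9, 14]). Here, however, one node may carry any fraction of the total weight. Bilò [8] gave schemes for Steiner tree reoptimization. Jansen, Mömke and Schumacher [14] showed that some set cover variants with a PTAS have no efficient one, under assumptions from parameterized complexity.

Like [8, 9], we compute part of the new solution directly and use the optimality of the old one to control the rest. Separating edges by weight is familiar from dynamic matching, in the work of Gupta and Peng [12]. For matchings, the exponential overhead of that technique can be avoided [7]. Our lower bounds show that for tours it is inherent.

Section 2 fixes the notation. Section 3 presents the scheme, and Section 4 the lower bounds. Section 5 treats the metric case, and Section 6 lists open questions. Two routine proofs are deferred to the appendix.

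## 2 Preliminaries

An instance $I=(V,d)$ is a complete graph on at least three nodes with nonnegative edge weights. We write $d(F)$ for the weight of an edge set $F$, and $opt(I)$ for the maximum weight of a tour. Additions and comparisons of weights count as single steps, and $\log$ is to base 2.

**Definition 1 (MaxTSP±k).** *The input consists of instances $I=(V,d)$ and $I'=(V',d')$, an optimum tour $T$ of $I$, and a set $Z$ of at most $k$ nodes, where $k\ge1$. We require that $V\setminus Z=V'\setminus Z$, and that $d$ and $d'$ agree on the edges avoiding $Z$. The goal is a heaviest tour of $I'$.*

We put $n=|V\cup V'|$. The *new edges* of a tour $T'$ of $I'$ are those of $T'\setminus T$. Inserting $k$ nodes (MaxTSP+k), deleting $k$ nodes (MaxTSP-k) and changing $k$ weights are special cases. As in [6], we omit $k$ when it equals 1.

A *packing* is the edge set of a collection of node-disjoint paths. Every proper subset of a tour is a packing. Every packing can be completed into a tour, so its weight is at most the optimum.

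**Definition 2 (Overlay).** *For two packings $F$ and $L$ of the same instance, $F\triangleright L$ consists of $F$ and of the edges of $L$ that share no node with an edge of $F$.*

The set $F\triangleright L$ is a packing. Since $F$ covers at most $2|F|$ nodes, at most $4|F|$ edges of $L$ are discarded. Hence, if every edge of $L$ weighs at most $\theta$,

$$d(F\triangleright L)\ \ge\ d(F)+d(L)-4|F|\theta. \tag{1}$$

**Definition 3 (Best Insertion, Best Deletion).**

- *Best Insertion places a new node between two consecutive nodes of a tour, in the position that gives the largest weight.*
- *Best Deletion removes $v$ from a tour $Q=(v,u_1,\dots,u_m)$ by returning the heaviest of the tours $Q_i=(u_1,\dots,u_i,u_m,u_{m-1},\dots,u_{i+1})$, for $1\le i\le m-1$.*

Both rules take time $O(n)$ and create at most two new edges. The second is a shortcut followed by a 2-opt move.

A scheme is *efficient* (an EPTAS) if its running time is a function of $\varepsilon$ times a fixed polynomial in the input size. Finally, $\mathbf{SUBEXP}=\bigcap_{\delta>0}\mathbf{DTIME}(2^{s^\delta})$, where $s$ is the input length. We do not use the Exponential Time Hypothesis.

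## 3 Repairing a maximum tour

In this section we give an EPTAS for arbitrary weights. It keeps the light edges of the old tour and recomputes a bounded number of heavy edges.

The light edges of the old optimum are almost as good as those of the new one, since otherwise exchanging them would improve the old tour. The error in this exchange depends on where heavy edges are separated from light ones. The divergence of the harmonic series provides a good place to separate them.

### 3.1 The algorithm

The heavy edges are computed by the following lemma. Its proof (see appendix) combines a reduction similar to the core subgraph of [12] with color-coding [2].

**Lemma 1.** *Given an instance on at most $n$ nodes and an integer $q\ge1$, one can find in time $O(n^2)$ a set $K$ of $O(q^2)$ edges that contains, for every $h\le q$, a heaviest packing with at most $h$ edges. These packings can then be computed in time $2^{O(q)}$.*

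For an integer $q>8k$, algorithm Repair($q$) proceeds as follows.

1. If $\min(|V|,|V'|)\le q$, return an optimum tour of $I'$, computed by dynamic programming [13].
2. If $Z$ misses $V$ or $V'$, add to it a node of $V\cap V'$. Now $Z$ meets both sets, and $|Z|\le 2k$.
3. List the edges of $T$, starting with the $i_0$ edges that meet $Z$ and continuing with the others by nonincreasing weight. Let $L_i$ be $T$ without the first $i$ edges of the list.
4. For $0\le h\le q$, compute a heaviest packing $F_h$ of $I'$ with at most $h$ edges.
5. Among the packings $F_h\triangleright L_i$ with $i\ge i_0$ and $i+h\le q$, take a heaviest one and complete it into a tour $T'$ of $I'$.

For $i\ge i_0$, the set $L_i$ is a proper subset of $T$ that avoids $Z$. It is therefore a packing of $I'$, and Step 5 is well defined.

### 3.2 The approximation ratio

We allow the old tour to be suboptimal, since this does not complicate the proof.

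**Theorem 1.** *Let $T$ be any tour of $I$, and let $\Delta=opt(I)-d(T)$. In time $O(n^2)+2^{O(q)}$, Repair($q$) returns a tour $T'$ with at most $5q$ new edges such that*

$$d'(T')\ \ge\ \left(1-\frac{8}{\ln (q/(8k))}\right)opt(I')-\Delta .$$

*Proof.* If the algorithm stops at Step 1, then $|V'|\le q+k$ and all claims hold. Assume that it does not.

The tour $T'$ keeps at least $|V|-i-4h\ge |V|-4q$ edges of $T$, and it has at most $|V|+k$ edges. So at most $4q+k\le5q$ of its edges are new. Step 5 takes time $O(q^2n)=O(n^2+q^4)$, and the time bound follows from Lemma 1.

Let $P$ be an optimum tour of $I'$. Let $T^0$ and $P^0$ be the sets of edges of $T$ and $P$ that avoid $Z$. Each is a packing of both instances, with the same weight in both.

Merge the sorted lists of $T^0$ and $P^0$, preserving the order of Step 3 on $T^0$. An edge common to both sets is listed twice. Let $w_1\ge w_2\ge\cdots$ be the resulting weights, continued by zeros. Then

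$$\sum_j w_j=d'(T^0)+d'(P^0)\le 2\,opt(I').$$

Choose $t\in\{8k,\dots,q-1\}$ minimizing $t\,w_{t-8k+1}$, and put $\theta=w_{t-8k+1}$. This choice gives

$$2\,opt(I')\ \ge\ \sum_{s=8k}^{q-1}w_{s-8k+1}\ \ge\ t\theta\sum_{s=8k}^{q-1}\frac1s\ \ge\ t\theta\,\ln\frac q{8k}. \tag{2}$$

Let $A\subseteq T$ consist of the edges of $T$ that meet $Z$, together with the entries coming from $T^0$ among the first $t-8k$ entries of the merged list. Define $A'\subseteq P$ in the same way. Put $i=|A|$ and $h=|A'|$.

Each tour has at most $4k$ edges meeting $Z$, so $i+h\le t<q$. Both tours have more than $q$ edges, so $A$ and $A'$ are packings. Moreover $T\setminus A=L_i$, and every edge of $L_i$ or of $P\setminus A'$ avoids $Z$ and weighs at most $\theta$.

Consider first the old instance. The packing $A\triangleright(P\setminus A')$ weighs at most $opt(I)=d(A)+d(L_i)+\Delta$. Applying (1) and cancelling $d(A)$, we obtain

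$$d'(L_i)\ \ge\ d'(P\setminus A')-4i\theta-\Delta. \tag{3}$$

In the new instance we have $d'(F_h)\ge d'(A')$, and the pair $(i,h)$ is examined in Step 5. By (1) and (3),

$$d'(T')\ \ge\ d'(A')+d'(L_i)-4h\theta\ \ge\ opt(I')-4t\theta-\Delta .$$

Bounding $t\theta$ by (2) completes the proof. □

Taking $\Delta=0$ and either $q=\lceil 8k\,e^{8/\varepsilon}\rceil$ or $q=\lceil\log n\rceil$ gives the following.

**Corollary 1.** *For MaxTSP±k and $0<\varepsilon<1$, a $(1-\varepsilon)$-approximate tour with $k\,2^{O(1/\varepsilon)}$ new edges can be found in time $O(n^2)+2^{k\,2^{O(1/\varepsilon)}}$. This is an EPTAS for fixed $k$, and a PTAS for $k=O(\log n)$. For fixed $k$, ratio $1-O(1/\log\log n)$ is achievable in polynomial time.*

Theorem 1 and Corollary 1 also hold for asymmetric weights, with packings made of directed paths. Only the proof of Lemma 1 needs a small change, which is given in the appendix.

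## 4 Lower bounds in the general case

We now show that both exponentials in Corollary 1 are needed. We construct instances in which one node triggers a cascade of changes along a binary tree. From one level to the next, the number of changes doubles and their weights are halved. A gain appears only when the cascade reaches the leaves.

The cascade is easiest to describe with weighted independent sets, so we first translate these into tours.

### 4.1 From independent sets to tours

Let $H=(X,E)$ be a graph of maximum degree at most 4 with positive integer node weights $w$, and let $W=w(X)$. We build an instance of MaxTSP as follows.

- For each $x\in X$, create a path $x_1,\dots,x_{18}$, called the *chain* of $x$, whose edges weigh $w(x)$. Its *on-matching* is $\{x_1x_2,x_3x_4,\dots,x_{17}x_{18}\}$, with 9 edges. Its *off-matching* is $\{x_2x_3,x_4x_5,\dots,x_{16}x_{17}\}$, with 8 edges. Its *slots* are the edges $x_3x_4$, $x_7x_8$, $x_{11}x_{12}$ and $x_{15}x_{16}$.
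- For each $xy\in E$, take an unused slot $ab$ of $x$ and an unused slot $a'b'$ of $y$. Add two *links* $aa'$ and $bb'$, each of weight $2w(x)+2w(y)$.
- Join each inner node $x_j$ ($2\le j\le17$) that has no link yet to a new private node, by a link of weight $2w(x)$.
- Give weight 0 to all other edges.

There are at most $34|X|$ nodes. The links form a matching of total weight $32W$ that covers all inner nodes. For $R\subseteq X$, let $I(H,R)$ be the instance obtained by deleting the nodes $x_1$ with $x\in R$.

**Lemma 2.**

*(a) For every independent set $S$ of $H-R$, one can build in polynomial time a tour of $I(H,R)$ that contains all links, the on-matchings of the nodes of $S$, and the off-matchings of all other nodes of $X$. Its weight is at least $40W+w(S)$.*

*(b) For every tour $Q$ of $I(H,R)$, there is an independent set $S$ of $H-R$ such that $d(Q)\le40W+w(S)$ and $Q$ contains the on-matching of each $x\in S$.*

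*Both statements remain true if we add nodes all of whose edges weigh 0.*

*Proof.* (a) The prescribed edges weigh $32W+8W+w(S)$ and form the union of two matchings. It suffices to show that they contain no cycle.

A cycle would alternate between links and chain edges, and would avoid the private nodes. All its nodes would thus be ends of used slots. No chain edge joins two different slots, so all its chain edges would be used slots. Two consecutive ones would belong to adjacent nodes $x,y$ of $H$. Slots occur only in on-matchings, so both $x$ and $y$ would be in $S$, a contradiction.

(b) Start from the edges of $Q$ of positive weight. For each link missing from $Q$, add that link and remove all chain edges at its ends. By the choice of the link weights, the total weight does not decrease.

If a chain edge survives at an inner node, then the link of that node belongs to $Q$. Since $Q$ has degree 2, the surviving chain edges form a matching. Let $S$ be the set of those $x$ whose chain retains 9 edges. These edges must be the on-matching, so $x\notin R$. Every other chain retains at most 8 edges, whence $d(Q)\le40W+w(S)$.

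Suppose that $x,y\in S$ are adjacent. The corresponding slots $ab$ and $a'b'$ survive, so the links $aa'$ and $bb'$ belong to $Q$. Then $Q$ contains a cycle of length 4, which is impossible.

Additional nodes with edges of weight 0 play no role in either argument. □

Thus $opt(I(H,R))$ equals $40W$ plus the maximum weight of an independent set of $H-R$.

The lemma also allows us to count new edges. Let $T$ be built from a set $S_0$ as in (a), and let $Q$ and $S$ be as in (b), possibly for another set $R$. For $x\in S\setminus S_0$, the edge $x_3x_4$ is in $Q$. It is not in $T$, whose two edges at $x_3$ are the link and $x_2x_3$. Therefore

$$|Q\setminus T|\ \ge\ |S\setminus S_0|. \tag{4}$$

### 4.2 The number of new edges

We write $\alpha(G)$ for the maximum size of an independent set of a graph $G$.

**Lemma 3.** *Let $k,\ell\ge1$, and let $G$ be a graph of maximum degree at most 3 on $N=k\,2^{2\ell-1}$ nodes. For each of MaxTSP+k and MaxTSP-k, one can construct in polynomial time an input $(I,I',T)$ with $N\le n\le68N$ and integer weights at most $4N$, and a number $B$, such that:*

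1. *$opt(I')=B+\alpha(G)\le122\,\ell N$;*
2. *every tour $Q$ of $I'$ satisfies $d'(Q)\le B+|Q\setminus T|$.*

*Proof.* Take $k$ complete binary trees with $2\ell$ levels each. Let $X_j$ be the union of their $j$-th levels, so that $X_1$ contains the roots and $X_{2\ell}$ the $N$ leaves. Give weight $2^{2\ell-j}$ to the nodes of $X_j$. Attach to each root one further node of the same weight as the root, and let $X_0$ be the set of these $k$ nodes. Finally, place a copy of $G$ on the leaves.

The resulting graph $H$ has $2N$ nodes and maximum degree at most 4. Each level weighs $N$, so $W=(2\ell+1)N$.

Two consecutive levels are covered by disjoint stars, in each of which the center weighs as much as the other nodes together. Hence every independent set $S$ satisfies

$$w\big(S\cap(X_j\cup X_{j+1})\big)\le N\qquad(0\le j<2\ell). \tag{5}$$

The old instance is $I=I(H,X_0)$. The set $S_0=X_1\cup X_3\cup\dots\cup X_{2\ell-1}$ is independent and weighs $\ell N$. By (5), this is the maximum in $H-X_0$. The tour $T$ built from $S_0$ by Lemma 2 is therefore optimum, whatever $G$ is.

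*Insertion.* Let $I'=I(H,\emptyset)$ and $B=40W+\ell N$. Applying (5) for $j=0,2,\dots,2\ell-2$ gives $w(S)\le\ell N+|S\cap X_{2\ell}|$ for every independent set $S$ of $H$. Equality holds for the union of $X_0,X_2,\dots,X_{2\ell-2}$ and a maximum independent set of $G$.

*Deletion.* Let $I'=I(H,X_0\cup X_1)$ and $B=40W+(\ell-1)N$. The same argument without the first two levels gives $w(S)\le(\ell-1)N+|S\cap X_{2\ell}|$ in $H-(X_0\cup X_1)$. Equality holds for the preceding set with $X_0$ removed.

In both cases Lemma 2 yields $opt(I')=B+\alpha(G)\le(81\ell+41)N\le122\,\ell N$. For a tour $Q$ and the set $S$ of Lemma 2(b), it also yields $d'(Q)\le B+|S\cap X_{2\ell}|$. Since $S_0$ contains no leaf, the second claim follows from (4). □

**Theorem 2.** *For every $k\ge1$ and $0<\varepsilon\le1/244$, both MaxTSP+k and MaxTSP-k have inputs on which every $(1-\varepsilon)$-approximate tour has at least $k\,4^{\lfloor1/(244\varepsilon)\rfloor-1}$ new edges.*

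*Proof.* Apply Lemma 3 with $\ell=\lfloor1/(244\varepsilon)\rfloor$ and a graph $G$ without edges. A $(1-\varepsilon)$-approximate tour weighs at least $B+N-122\,\varepsilon\ell N\ge B+N/2$. It therefore has at least $N/2=k\,4^{\ell-1}$ new edges. □

### 4.3 The running time

The cascade can hold a graph of size exponential in $1/\varepsilon$. We now choose that graph to be a hard instance.

We use the following consequence of the PCP theorem [4] and of the reductions to degree 3 in [1]. There is a rational $\gamma>0$ for which this *gap problem* is **NP**-hard: given an integer $a$ and a graph $G$ of maximum degree at most 3 on $N$ nodes, distinguish $\alpha(G)\ge a$ from $\alpha(G)<a-\gamma N$. By adding isolated nodes, increasing $a$ accordingly and dividing $\gamma$ by 4, we may assume that $N=2^{2\ell-1}$.

**Theorem 3.** *The following hold for each of MaxTSP+ and MaxTSP-, even with symmetric, polynomially bounded integer weights.*

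1. *For some $c>0$, achieving ratio $1-c/\log n$ is **NP**-hard.*
2. *If $\mathbf{NP}\not\subseteq\mathbf{SUBEXP}$, then for some $c>0$ no approximation scheme runs in time $2^{2^{c/\varepsilon}}n^{O(1)}$.*
3. *If $\mathbf{NP}\not\subseteq\mathbf{SUBEXP}$, then for some $c>0$ no polynomial algorithm achieves ratio $1-c/\log\log n$.*

*Proof.* Given $(G,a)$, apply Lemma 3 with $k=1$, and put

$$\varepsilon_N=\frac{\gamma}{122\log N}.$$

Since $\ell\le\log N$, we have $\varepsilon_N\,opt(I')\le\gamma N$. If $\alpha(G)\ge a$, a $(1-\varepsilon_N)$-approximate tour thus weighs at least $B+a-\gamma N$. If $\alpha(G)<a-\gamma N$, every tour weighs less than this. So such a tour decides the gap problem. As $n\ge N$, the first claim follows with $c=\gamma/122$.

Now assume $\mathbf{NP}\not\subseteq\mathbf{SUBEXP}$. Every language in **NP** reduces to the gap problem with a polynomial increase in size. Hence there is a rational $\delta>0$ such that the gap problem cannot be solved in time $2^{O(N^\delta)}$. Put $c=\gamma\delta/122$.

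We have $2^{c/\varepsilon_N}=N^\delta$. A scheme as in the second claim would therefore solve the gap problem in time $2^{N^\delta}N^{O(1)}$, a contradiction.

For the third claim, let $N$ be large. Add to both instances the same nodes, with edges of weight 0, until $n=2^{\lceil N^\delta\rceil}$. By Lemma 2 the optimum values are unchanged, and an optimum old tour can still be built. Now $c/\log\log n\le\varepsilon_N$, and time polynomial in $n$ is $2^{O(N^\delta)}$. This gives the same contradiction. □

The hypothesis in the second claim cannot be weakened (see appendix).

**Proposition 1.** *If $\mathbf{NP}\subseteq\mathbf{SUBEXP}$, then for every $c>0$, MaxTSP+ and MaxTSP- have approximation schemes whose running time is $2^{2^{c/\varepsilon}}$ times a polynomial in the input size.*

## 5 The metric case

Under the triangle inequality, the size of the repair drops by one exponential. The upper bound comes from analyzing Best Insertion and Best Deletion together. Each rule supplies the bound on the optimum that is needed for the other.

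**Theorem 4.** *In the metric case, Best Insertion has ratio at least $1-2/(n+1)$ for MaxTSP+, and Best Deletion has ratio at least $1-2/n$ for MaxTSP-. Here $n$ is the number of nodes of the larger instance.*

*Proof.* Let $U$ be the smaller node set, $m=|U|=n-1$, and let $v$ be the additional node. Put $D=\sum_{u\in U}d(v,u)$. Denote the two optimum values by $opt_m$ and $opt_{m+1}$, and the weights produced by the two rules by $BI(\cdot)$ and $BD(\cdot)$.

As in [6], summing over the $m$ possible insertions into a tour $T$ on $U$ gives

$$m\,BI(T)\ \ge\ (m-1)\,d(T)+2D. \tag{6}$$

Next let $Q=(v,u_1,\dots,u_m)$, and let $p$ be the weight of the path $u_1,\dots,u_m$. The tours of Definition 3 satisfy

$$d(Q_i)=p-d(u_i,u_{i+1})+d(u_i,u_m)+d(u_{i+1},u_1).$$

The triangle inequality gives $d(u_i,u_m)\ge d(v,u_m)-d(v,u_i)$ and $d(u_{i+1},u_1)\ge d(v,u_1)-d(v,u_{i+1})$. Hence

$$d(Q_i)\ \ge\ d(Q)-d(u_i,u_{i+1})-d(v,u_i)-d(v,u_{i+1}).$$

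Sum over $i$ and use $d(v,u_1)+d(v,u_m)=d(Q)-p$. This gives $(m-1)BD(Q)\ge m\,d(Q)-2p-2D$. Since $p\le d(Q_1)\le BD(Q)$, we get

$$(m+1)\,BD(Q)\ \ge\ m\,d(Q)-2D. \tag{7}$$

Take $T$ and $Q$ optimum and add (6) and (7). The term $D$ cancels:

$$m\,BI(T)+(m+1)\,BD(Q)\ \ge\ (m-1)\,opt_m+m\,opt_{m+1}. \tag{8}$$

Using $BI(T)\le opt_{m+1}$ in (8), we obtain $(m+1)BD(Q)\ge(m-1)opt_m$, which is the claim for deletion.

Using instead $BD(Q)\le opt_m$, we obtain $m\,BI(T)+2\,opt_m\ge m\,opt_{m+1}$. By the triangle inequality $BI(T)\ge opt_m$. Thus $(m+2)BI(T)\ge m\,opt_{m+1}$, which is the claim for insertion. □

**Corollary 2.** *For metric MaxTSP+ and MaxTSP-, the worst-case number of new edges needed for ratio $1-\varepsilon$ is $\Theta(1/\varepsilon)$ as $\varepsilon\to0$. A repair with $O(1/\varepsilon)$ new edges can be found in time $O(n)+2^{O(1/\varepsilon)}$.*

*Proof.* If $n\ge2/\varepsilon$, apply Theorem 4. Otherwise solve the new instance exactly [13].

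For the lower bound, let $H$ be a path $y^0,y^1,\dots,y^{2\ell}$ with unit weights. The old instance is $I(H,\{y^0\})$, with the optimum tour built from $S_0=\{y^1,y^3,\dots,y^{2\ell-1}\}$. The new instance is $I(H,\emptyset)$ for insertion, and $I(H,\{y^0,y^1\})$ for deletion.

In both cases the remaining path of $H$ has an odd number of nodes. Its unique maximum independent set contains $y^2,y^4,\dots,y^{2\ell}$. By Lemma 2 and (4), every optimum tour has at least $\ell$ new edges.

Now add 4 to every edge weight. This preserves the optimum tours. All weights become integers between 4 and 8, so the instances are metric and their optimum values are at most $272(2\ell+1)$. Choose the largest $\ell$ with $272(2\ell+1)<1/\varepsilon$. Then every $(1-\varepsilon)$-approximate tour is optimum, and $\ell=\Omega(1/\varepsilon)$. □

## 6 Conclusion

After one insertion or deletion, a maximum tour can be brought within a factor $1-\varepsilon$ of the new optimum by a number of changes that depends only on $\varepsilon$. In the worst case this number is linear in $1/\varepsilon$ for metric weights and exponential for general weights. In the general case, finding the changes costs a second exponential unless $\mathbf{NP}\subseteq\mathbf{SUBEXP}$. Insertions and deletions behave alike in all these respects.

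Two questions remain open. First, the best ratio that can be guaranteed with $r$ new edges after one update is $1-\Theta(1/\log r)$, but our upper and lower constants are far apart. Second, the errors in Theorem 1 may accumulate over successive repairs. It would be interesting to know whether, with unlimited computation, $2^{O(1/\varepsilon)}$ changes per update can maintain ratio $1-\varepsilon$ along an arbitrary sequence of updates.

## Appendix

**Proof of Lemma 1.**

Order the edges by nonincreasing weight, breaking ties by a fixed rule. Call $uv$ *good* if it is among the first $2q$ edges at $u$ and among the first $2q$ edges at $v$. Let $K$ consist of the first $4q^2+1$ good edges, or of all good edges if there are fewer. Linear time selection finds $K$ in time $O(n^2)$, without sorting.

Let $F$ be a packing with at most $q$ edges, so that it covers at most $2q$ nodes. Suppose that $uv\in F\setminus K$. There are two cases.

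- The edge $uv$ is not good, say because $2q$ edges at $u$ precede it. One of these edges leads to a node not covered by $F$. We replace $uv$ by that edge.
- The edge $uv$ is good. Then $K$ has $4q^2+1$ edges, all preceding $uv$, and at most $4q^2$ of them meet a node covered by $F$. We replace $uv$ by one that does not.

In both cases we obtain a packing of the same size and no smaller weight. Each replacement moves an edge earlier in the order, so the process ends with a packing contained in $K$.

It remains to search $K$, which covers $M=O(q^2)$ nodes. By [2, 15], one can construct in time $2^{O(q)}M^{O(1)}$ a family of colorings of these nodes with $2q$ colors, such that every set of at most $2q$ nodes receives distinct colors under some member of the family.

For each coloring, we build packings with distinctly colored nodes, one path after another, by dynamic programming. A state records the set of colors used, the number of edges, and the last node of the current path. A transition takes a node of an unused color, and either appends it to the current path by an edge of $K$ or starts a new path with it. There are $2^{O(q)}$ states and transitions. Keeping the largest weight for each state, and then taking the best result over all colorings, gives the required packings in time $2^{O(q)}$.

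For asymmetric weights, call an arc good if it is among the first $2q$ arcs leaving its tail and among the first $2q$ arcs entering its head, and keep the first $8q^2+1$ good arcs. In the first case above, use a replacement arc with the same tail or the same head, as appropriate. The rest is unchanged. □

**Proof of Proposition 1.**

Let $0<\varepsilon<1$, and run Repair($q$) with $k=1$ and $q=\lceil8e^{16/\varepsilon}\rceil\le2^{27/\varepsilon}$. The relative error in Theorem 1 is at most $\varepsilon/2$.

The only parts that are not polynomial are Step 1 and the search inside $K$. Each asks for a heaviest tour or bounded-size packing, with at most $2q$ edges, in a graph with $O(q^2)$ edges.

Let $d_{\max}\le opt(I')$ be the largest weight of $I'$, which we may assume positive. In these subproblems, round the weights down to multiples of $\varepsilon d_{\max}/(4q)$. Each solution loses at most $\varepsilon\,opt(I')/2$. The proof of Theorem 1 uses the weight of only one packing $F_h$, so the final ratio is at least $1-\varepsilon$.

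After scaling, the weights are integers at most $4q/\varepsilon\le q^2$. By binary search and prefix search, the subproblems reduce to $q^{O(1)}$ queries of length $q^{O(1)}$ to a fixed language in **NP**. If $\mathbf{NP}\subseteq\mathbf{SUBEXP}$, these queries take total time $O(2^{q^\delta})$ for any fixed $\delta>0$. Taking $\delta=c/27$ gives the claim. □
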